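# On the Weighted Sum Capacity of the Semi-Deterministic Cognitive Interference Channel with Unidirectional Destination Cooperation: An Exact Formula for Primary Priority and a Constant-Factor Barrier for Secondary Priority

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the cognitive interference channel with unidirectional destination cooperation (CIFC-UDC), the secondary destination also acts as a relay for the primary user. The channel is semi-deterministic if the output at that destination is a function of the inputs. For finite alphabets, we study the largest achievable value of $R_1+\mu R_2$, where $R_1$ is the primary rate and $R_2$ is the secondary rate. For $0\le\mu\le1$, we give a single-letter formula that holds for every semi-deterministic CIFC-UDC and includes the sum capacity. For $\mu>1$, a single-letter expression is correct to within the factor $1+(1-1/\mu)$. Our main theorem shows that the excess $1-1/\mu$ has the optimal order. There is an absolute constant $c>0$ such that, for each rational $\mu>1$, no algorithm attains the factor $1+c(1-1/\mu)$ on all of these channels, even if both outputs are noiseless. The proof rests on a theorem of Bowen, Chapman and Vidick about nonlocal games. It also shows that no algorithm approximates the capacity of every discrete memoryless relay channel to within the factor $1+c$.

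## I. INTRODUCTION

A secondary user who borrows licensed spectrum can repay the license holder by helping its transmission. In the *cognitive interference channel* (*CIFC*) of Devroye et al. [1], the help comes from the secondary sender, which knows the primary message. The *CIFC with unidirectional destination cooperation* (*CIFC-UDC*), proposed in [2] and developed by Chu and Su [3], lets the secondary destination help too, by relaying. Its capacity region tells how much each user can gain from this arrangement.

The CIFC-UDC contains the *broadcast channel* (*BC*), the *relay channel* (*RC*), the *partially cooperative relay broadcast channel* (*PCRBC*) and the CIFC. Each of the four has a single-letter solution when the output corresponding to the secondary destination is deterministic [4]–[8]. The semi-deterministic CIFC-UDC is therefore the natural class in which to seek a common solution. Chu and Su solved it in a high-interference-gain regime [3, Theorem 4]. Kazemi and Hashemgeloogerdi [9] gave a further outer bound and treated a "more capable" regime, and degraded channels were treated in [9], [10]. However, cooperation is of no use in either of the two semi-deterministic regimes (see Remark 1).

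When an exact solution is out of reach, it is customary to look for one within a constant gap or a constant factor, as in [8]. Computability limits what can be expected here. Li [11] proved that the solvability of network coding is undecidable. Peng, as reported in [12], ruled out an algorithm that approximates the capacity of the RC to within one bit, and Xiao [13] proved a similar statement for quantum capacity. Wydaeghe [12] obtained gaps for Gaussian networks that grow with the number of nodes. On a fixed network, however, an additive gap says nothing about relative error, since any gap can be inflated by putting copies of the channel in parallel. To our knowledge, no earlier result excludes a constant factor for a discrete memoryless network with a fixed number of nodes.

In this work, we determine, up to an absolute constant, the relative error with which the maximum of $R_1+\mu R_2$ can be computed for the semi-deterministic CIFC-UDC. If the primary user has at least equal priority ($\mu\le1$), there is an exact single-letter formula. If the secondary user has priority ($\mu>1$, rational), the least relative error that an algorithm can guarantee lies between $c(1-1/\mu)$ and $1-1/\mu$. The lower bound is our main result. It holds already for noiseless channels, and it concerns a single algorithm for all finite alphabet sizes.

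Section II fixes the model. Section III contains the exact formula. Section IV gives the two bounds on the approximation factor and the consequence for the RC, and Section V concludes. The main theorem is proved in the Appendix.

## II. NOTATIONS, DEFINITIONS AND CHANNEL MODEL

### A. Notations

Logarithms are to base 2. We write $x^n=(x_1,\dots,x_n)$ and $Y_{1,i}^n=(Y_{1i},\dots,Y_{1n})$. The Hamming distance is $\mathrm{dist}(\cdot,\cdot)$ and the inner product is $\langle\cdot,\cdot\rangle$. Typicality and its standard lemmas are used as in [14].

### B. Definitions and Channel Model

*Definition 1:* A discrete memoryless CIFC-UDC consists of finite alphabets and a transition probability $p(y_1,y_2|x_1,x_2,x_3)$. The inputs $x_1,x_2,x_3$ belong to sender 1, sender 2 and destination 2. Destination $j$ observes $y_j$.

*Definition 2:* A code of length $n$ carries independent uniform messages $W_1\in\mathcal W_1$ and $W_2\in\mathcal W_2$. It consists of encoders $x_1^n(w_1)$ and $x_2^n(w_1,w_2)$, relay functions $x_{3i}(y_2^{i-1})$, and decoders $\hat w_j(y_j^n)$. A nonnegative pair $(R_1,R_2)$ is achievable if there are codes with $|\mathcal W_j|\ge2^{nR_j}$ whose average error probabilities vanish as $n\to\infty$. The capacity region $\mathcal C$ is the closure of the set of achievable pairs. The weighted sum capacity is

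$$C(\mu)=\max_{(R_1,R_2)\in\mathcal C}(R_1+\mu R_2). \tag{II.1}$$

*Definition 3:* The channel is *semi-deterministic* if $Y_2=f_2(X_1,X_2,X_3)$ for some function $f_2$. It is *deterministic* if $Y_1$ is also a function of the inputs.

*Definition 4:* An algorithm *estimates $C(\mu)$ within the factor $\kappa$* on a class of channels if, for some constant $G$, the following holds. Given any channel of the class with rational transition probabilities, it halts with a rational number $\hat C$ such that

$$\hat C\le C(\mu)\le\kappa\hat C+G. \tag{II.2}$$

The running time is unrestricted. The same definition applies to the capacity of the RC.

## III. A NEW CAPACITY RESULT FOR THE SEMI-DETERMINISTIC CIFC-UDC

We begin with the weights that favor the primary user.

*Theorem 1:* For every semi-deterministic CIFC-UDC and every $0\le\mu\le1$,

$$C(\mu)=\max_{p(t,u,x_1,x_2,x_3)}\{\min(A,B)+\mu D\}, \tag{III.1}$$

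where $(T,U)-(X_1,X_2,X_3)-(Y_1,Y_2)$ is a Markov chain and

$$\begin{aligned}A&=I(T,U,X_1,X_3;Y_1),\\ B&=I(T;Y_2|X_3)+I(U,X_1;Y_1|T,X_3),\\ D&=H(Y_2|T,U,X_1,X_3).\end{aligned}$$

Alphabets of size $|\mathcal X_1||\mathcal X_2||\mathcal X_3|+2$ suffice for $T$ and $U$.

*Proof:* For achievability, we combine partial decode-and-forward [15] with binning, in the manner of [7], [8]. Use many blocks of length $n$. In block $b$, split the primary message into $(m_b,l_b)$, with rates $R'$ and $R''$. The first and last values of $m_b$ are fixed. For each block, draw a superposition codebook

$$x_3^n(m_{b-1}),\qquad t^n(m_b|m_{b-1}),\qquad (u^n,x_1^n)(l_b|m_b,m_{b-1}),$$

and assign the sequences of $\mathcal Y_2^n$ at random to $2^{nR_2}$ bins.

Sender 2 knows the selected codewords. With high probability, about $2^{nD}$ sequences $y_2^n$ complete them, together with some $x_2^n$, to a jointly typical tuple. If $R_2<D$, then with high probability one of these sequences lies in the bin indexed by the secondary message. Sender 2 transmits the corresponding $x_2^n$.

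A typical tuple contains no letter of probability zero, so destination 2 receives exactly this $y_2^n$. It reads its own message from the bin index, and it decodes $m_b$ if $R'<I(T;Y_2|X_3)$. Destination 1 decodes $(m_{b-1},l_b)$ backward. By the packing lemma, it succeeds if $R''<I(U,X_1;Y_1|T,X_3)$ and $R'+R''<A$. Hence $(\min(A,B),D)\in\mathcal C$.

For the converse, we first rederive the part of the outer bound of [9] that we need. Let $i$ be a uniform time index, and put $T=(i,Y_2^{i-1},Y_{1,i+1}^n)$ and $U=W_1$. Let $X_1,X_2,X_3,Y_1,Y_2$ be the letters at time $i$. The Markov chain holds, $X_3$ is a function of $T$, and $X_1$ is a function of $U$. Telescoping gives

$$H(Y_2^n)-H(Y_1^n)=n[H(Y_2|T)-H(Y_1|T)], \tag{III.2}$$

and the same identity holds conditionally on $W_1$. By Fano's inequality, up to terms $o(n)$,

$$\begin{aligned}nR_1&\le I(W_1;Y_1^n)\le nA,\\ n(R_1+R_2)&\le I(W_1;Y_1^n)+H(Y_2^n|W_1)=H(Y_1^n)+n[D-H(Y_1|T,U)].\end{aligned}$$

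Bounding $H(Y_1^n)$ by $nH(Y_1)$ gives $R_1+R_2\le A+D$. Using (III.2) and $H(Y_2^n)\le nH(Y_2|X_3)$ instead gives $R_1+R_2\le B+D$. Since $0\le\mu\le1$,

$$R_1+\mu R_2\le(1-\mu)\min(A,B+D)+\mu[\min(A,B)+D]. \tag{III.3}$$

If $A\le B$ or $D=0$, the right side is $\min(A,B)+\mu D$, as required. Otherwise, it equals $B+\theta D+\mu(1-\theta)D$ with $\theta=\min(1,(A-B)/D)$. In that case, append to $T$ a copy of $Y_2$ that is erased independently with probability $1-\theta$. The new quantities satisfy $A'\ge A\ge B+\theta D$ and $D'=(1-\theta)D$. Moreover, $B'$ is affine in $\theta$, and its value at $\theta=1$ is

$$\begin{aligned}&H(Y_2|X_3)+I(U,X_1;Y_1|T,X_3,Y_2)\\&\quad\ge H(Y_2|X_3)+I(U,X_1;Y_1|T,X_3)-I(U,X_1;Y_2|T,X_3)=B+D.\end{aligned}$$

Thus $B'\ge B+\theta D$, and the right side of (III.3) is at most $\min(A',B')+\mu D'$.

The cardinality bounds follow from the support lemma. For $T$, preserve the input distribution, $H(Y_1|T,X_3)-H(Y_2|T,X_3)$, and $H(Y_j|T,U,X_1,X_3)$ for $j=1,2$. Then reduce $U$ separately for each value of $T$, preserving the conditional input distribution and the last two entropies. ∎

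*Remark 1:* The regime of [3, Definition 8] requires $I(X_1;Y_2|X_3)\ge I(X_1,X_3;Y_1)$ for all input distributions. So does that of [9, Definition 5], written in our notation. Apply this condition to two equiprobable input triples with different $x_3$. The left side is zero, so both triples give the same law of $Y_1$. Hence either $|\mathcal X_3|=1$, or $Y_1$ is independent of all the inputs. Theorem 1 needs no such condition.

## IV. THE APPROXIMATION FACTOR UNDER SECONDARY PRIORITY

For $\mu>1$, Theorem 1 still gives an approximation. Let $C_2=\max_{x_1,x_3}\log|f_2(x_1,\mathcal X_2,x_3)|$.

*Theorem 2:* For a semi-deterministic CIFC-UDC and $\mu>1$, the number $\tilde C=\max\{C(1),\mu C_2\}$ satisfies

$$\tilde C\le C(\mu)\le\big[1+(1-1/\mu)\big]\tilde C. \tag{IV.1}$$

Hence, for rational $\mu$, an algorithm estimates $C(\mu)$ within this factor on all semi-deterministic channels.

*Proof:* Holding $x_1$ and $x_3$ constant achieves $(0,C_2)$, which gives the left inequality. Every code has $H(Y_2^n|W_1)\le nC_2$, so $R_2\le C_2$. Therefore $C(\mu)\le C(1)+(\mu-1)C_2$, which gives the right inequality. By Theorem 1, $C(1)$ can be computed to any accuracy by a grid search. ∎

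Our main theorem states that no method improves this relative error by more than an absolute constant.

*Theorem 3:* There is an absolute constant $c>0$ with the following property. For every rational $\mu>1$, no algorithm estimates $C(\mu)$ within the factor

$$1+c\,(1-1/\mu) \tag{IV.2}$$

on the class of deterministic CIFC-UDCs. This remains true if $Y_2$ is required to be a function of $(X_1,X_2)$ alone.

If $Y_2$ is allowed to be noisy, a similar barrier appears for the primary rate alone.

*Theorem 4:* With the same constant $c$, no algorithm estimates capacity within the factor $1+c$ on the class of discrete memoryless relay channels.

*Proof of Theorems 3 and 4:* See the Appendix. ∎

*Remark 2:* Consider any inner or outer bound whose weighted sum can be computed from the channel. Examples are the usual single-letter regions with computably bounded auxiliary alphabets, and their multi-letter extensions to any computable length. Each of them misses $C(\mu)$ by at least the factor (IV.2) on some deterministic channel, since otherwise it would supply the estimate (II.2).

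*Remark 3:* The channels in the proof work as follows. Sender 1 transmits pairs of symbols, and destination 1 hears the sum of each pair. Destination 2 hears one symbol of each pair, selected by the secondary message, and has to forward it. Each forwarded symbol must match one of two candidates supplied by sender 1, who does not know the selection. Near the full rates, this forces the relay's own selections to be essentially a permutation of the secondary message bits. The channel ties the selections together so that such permutations describe a strategy for a nonlocal game. Every message bit takes part in a bounded number of ties, whatever the size of the game. This is why the loss is a fixed fraction of the rate.

## V. CONCLUSION

For the semi-deterministic CIFC-UDC, equal priority is a sharp dividing line. For $\mu\le1$, partial decode-and-forward with binning is optimal. For rational $\mu>1$, the best relative error that an algorithm can guarantee is of order $1-1/\mu$, even without noise. The same construction gives a constant-factor barrier for the relay channel. Our constant $c$ is very small, and the exact optimal factors remain undetermined.

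## APPENDIX
## PROOF OF THEOREMS 3 AND 4

We reduce from the halting problem. Games and permutation tests from [16]–[18] were applied to capacities before, in [12], [13]. The use of expanders to keep degrees bounded goes back to Papadimitriou and Yannakakis [19]. The use of Fact 2 below with negative correlation follows Kalai [20].

### A. Three Known Results

A *measurement* on $\mathbb C^\Omega$, with $\Omega$ finite, is a family of orthogonal projections that sum to the identity. We write $\|X\|^2=\mathrm{tr}(X^*X)/|\Omega|$.

A *game* has finitely many questions $q$, with answer sets $\{0,1\}^{\lambda(q)}$. It has a finite list $\mathcal E$ of question pairs, with repetitions allowed, and a set of losing answer pairs for each $e\in\mathcal E$. A synchronous *strategy* gives each question a measurement $(P^q_\alpha)$ on a common space $\mathbb C^\Omega$. Its *loss* is the average, over $e=(q,q')\in\mathcal E$, of

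$$\sum_{(\alpha,\alpha')\text{ losing}}\|P^q_\alpha P^{q'}_{\alpha'}\|^2 .$$

*Fact 1* (Bowen, Chapman and Vidick [18, Theorems 1.1 and 2.31], strengthening [16]): From a Turing machine $\mathcal M$, one can compute a game with the following properties.

- If $\mathcal M$ does not halt, every strategy has loss at least $1/2$.
- If $\mathcal M$ halts, there is a strategy of loss 0 of the form $P^q_\alpha=\prod_{i=1}^{\lambda(q)}\frac12(I+(-1)^{\alpha_i}\sigma_{q,i})$. Here the $\sigma_{q,i}$ are signed permutation matrices with square $I$. Two of them commute whenever their questions are equal or form a pair in $\mathcal E$.

We have written the game out in full, representing its rational question distribution by repetitions in $\mathcal E$. Questions that do not occur in $\mathcal E$ are discarded.

*Fact 2* (Friedgut, Kalai and Naor [21]; see [22, Section 2.5]): There is an absolute integer $c_0\ge1$ with the following property. Let $f:\{\pm1\}^N\to\{\pm1\}$ have Fourier weight $1-\eta_f$ on degree one. Then for some coordinate $v$ and some fixed sign, $\Pr\{f(z)\ne\pm z_v\}\le c_0\eta_f$ for uniform $z$.

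*Fact 3* (see [23]): There is an absolute integer $d$ with the following property. For every $j$, there is a simple graph $\mathrm{Exp}_j$ on $j$ vertices, with degrees at most $d$, in which every set of $s\le j/2$ vertices has at least $s$ outgoing edges. Complete graphs serve for small $j$, and $\mathrm{Exp}_j$ can be found by exhaustive search.

We fix the following absolute constants:

$$\begin{gathered}d_1=31d,\qquad M=126c_0d_1,\qquad m_0=5M+d_1,\\ \delta=\frac1{10^6c_0d},\qquad \varepsilon=\Big(\frac{\delta}{102m_0}\Big)^2,\qquad c=\frac{\varepsilon^2}{5m_0}.\end{gathered} \tag{A1}$$

### B. From Games to Graphs

Fix the game of $\mathcal M$ and let $\lambda=\max_q\lambda(q)$. Put $\mathcal H=\mathcal E\times\{1,2\}$. For $h=(e,j)$, let $q(h)$ be the $j$th question of $e$, and let $\mathcal H_q=\{h:q(h)=q\}$.

A *tile* for $q$ is a measurement $\beta=(\beta_\alpha)$, indexed by the answers to $q$, of dimension $|\beta|\le2^\lambda$ and with entries in $2^{-\lambda}\mathbb Z$. A *label* is a triple $(h,\beta,i)$, where $\beta$ is a tile for $q(h)$ and $1\le i\le|\beta|$. There are finitely many labels, and we number them $1,\dots,\Gamma$.

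A *piece* is a rectangular array of cells. Its columns are named by distinct elements of $\mathcal H$, and each cell in column $h$ has a label that begins with $h$. There are three kinds of pieces.

- **Layer 0.** The piece has one row and all the columns of $\mathcal H$.
- **Layer 1.** The piece has at most $4^\lambda$ rows and the two columns $(e,1),(e,2)$ for some $e$. Each column $h$ is partitioned into *groups*. The cells of a group are labeled $(h,\beta,1),\dots,(h,\beta,|\beta|)$ for some tile $\beta$. The direct sum of the tiles of a column is a measurement whose basis is indexed by the rows. We require that the two measurements satisfy $P_\alpha P'_{\alpha'}=0$ for every losing pair of $e$.
- **Layer 2.** For some $q$ and some tile $\beta$ for $q$, the piece has $|\beta|$ rows and the columns $\mathcal H_q$. The cell in row $i$ and column $h$ is labeled $(h,\beta,i)$.

The pieces form a finite, computable set. Every cell contains $2^\Gamma$ numbered *ports*. If its label has number $\gamma$, these ports are cut into consecutive *chips* of size $2^\gamma$.

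A *family* is a nonempty finite multiset of pieces. For a family, we consider five pairs of partitions of the ports. Each part lies inside one piece.

| $r$ | First partition | Second partition |
|---|---|---|
| 0 | layer 0: chips | layer 1: chips |
| 1 | layer 0: chips | layer 2: chips |
| 2 | layer 0: the cells in columns $(e,1),(e,2)$, for each $e$ | layer 1: rows |
| 3 | layer 0: the cells in columns $\mathcal H_q$, for each $q$ | layer 2: rows |
| 4 | layer 1: groups | layer 2: columns |

The cells that meet a part have distinct labels. Order the ports of the part by label and then by port number, and place on them the expander of that size. This gives a graph $\mathcal G_r$ for the first partition and a graph $\mathcal G'_r$ for the second.

A family is *balanced* if two conditions hold. For each $h$, the three layers have equally many cells in columns named $h$. For each $r$, the graphs $\mathcal G_r$ and $\mathcal G'_r$ have equally many edges. The three layers then have the same number $N$ of ports.

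We call the ports of layer 0 *points*. An *alignment* maps the ports of each of layers 1 and 2 bijectively to the points. All the partitions and graphs then live on the points. The *defect* of the alignment is $\sum_r|\mathcal G_r\triangle\mathcal G'_r|$, counted in edges.

*Lemma 1:* If $\mathcal M$ halts, some balanced family has an alignment of defect 0. Otherwise, every alignment of every balanced family has defect at least $N/128$.

*Proof:* Suppose that $\mathcal M$ halts, and take the strategy of Fact 1. The permutations underlying the $\sigma_{q,i}$ split $\Omega$ into $q$-orbits of size at most $2^\lambda$. Order each orbit. The restriction of $P^q$ to it is a tile. Label the cell $(\omega,h)\in\Omega\times\mathcal H$ by $h$, the tile of the $q(h)$-orbit of $\omega$, and the position of $\omega$ in that orbit.

Cut this one array in three ways. Layer 0 consists of its rows. Layer 2 consists of the sets $O\times\mathcal H_q$, where $O$ is a $q$-orbit. Layer 1 consists of the sets $O\times\{(e,1),(e,2)\}$, where $O$ is a joint orbit for the two questions of $e$, and the groups in column $h$ are the $q(h)$-orbits. Commutation gives $|O|\le4^\lambda$, and zero loss gives the required zero products. The two partitions of each pair coincide, and so do their graphs. Thus the family is balanced and has defect 0.

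Now take any alignment of a balanced family, with defect $\theta N$. In each pair of partitions, call two parts *partners* if their intersection contains more than half of each. A part has at most one partner. Call a point *regular* if, for every $r$, the two parts that contain it are partners.

Suppose that an intersection $S$ of two parts is at most half of one of them. The expander on that part has at least $|S|$ edges leaving $S$, and none of them belongs to the other graph. Each edge is counted in this way at most twice. Hence at most $2\theta N$ points are not regular.

Partner chips differ in size by a factor less than 2, so they have equal size. A regular point therefore has the same label in all three layers. Also, for each $r$, two regular points share a part of the first partition if and only if they share a part of the second.

Let $\Omega$ be the multiset of layer-0 pieces, regarded as a set. By balance, the layer-2 pieces for $q$ have $|\Omega|$ rows in total. If the part $\{\omega\}\times\mathcal H_q$ contains a regular point, map $\omega$ to its partner for $r=3$, which is one of these rows. Extend this injection to a bijection. The direct sum of the tiles of these pieces becomes a measurement $P^q$ on $\mathbb C^\Omega$. In the same way, $r=2$ turns the layer-1 pieces for $e$ into measurements $P^{(e,1)}$ and $P^{(e,2)}$ on $\mathbb C^\Omega$. Their products vanish on losing pairs.

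Suppose that the cells $(\omega,h)$ and $(\omega',h)$ each contain a regular point. By $r=4$, these points share a group in layer 1 if and only if they share a column in layer 2. If they do, the $(\omega,\omega')$ entries of $P^h_\alpha$ and $P^{q(h)}_\alpha$ are the same entry of the same tile. If they do not, both entries are zero.

Let $\theta_h$ be the fraction of $\omega$ for which $(\omega,h)$ contains no regular point. The average of $\theta_h$ is at most $2\theta$. The matrices $P^h_\alpha$ and $P^{q(h)}_\alpha$ differ only in the rows and columns of these $\omega$. For any measurement, the squared lengths of a given row or column sum to 1 over $\alpha$. Hence

$$\sum_\alpha\|P^{q(h)}_\alpha-P^h_\alpha\|^2\le8\theta_h. \tag{A2}$$

For a losing pair of $e=(q,q')$, we have

$$P^q_\alpha P^{q'}_{\alpha'}=(P^q_\alpha-P^{(e,1)}_\alpha)P^{q'}_{\alpha'}+P^{(e,1)}_\alpha(P^{q'}_{\alpha'}-P^{(e,2)}_{\alpha'}).$$

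Every measurement satisfies $\sum_\alpha\|XP_\alpha\|^2=\sum_\alpha\|P_\alpha X\|^2=\|X\|^2$. By (A2), the loss on $e$ is therefore at most $16(\theta_{(e,1)}+\theta_{(e,2)})$. So the strategy $(P^q)$ has loss at most $64\theta$. If $\mathcal M$ does not halt, Fact 1 gives $\theta\ge1/128$. ∎

### C. From Signs to Alignments

Give every port of a balanced family a sign $\pm1$. The sign of an edge is the product of the signs of its ends. We form two lists, of equal length.

- The *read list* $a$ contains the sign of each layer-0 port $5M$ times, and the sign of each edge of $\mathcal G_r$ exactly $2^r$ times.
- The *check list* $b$ contains the sign of each layer-1 port $2M$ times, of each layer-2 port $3M$ times, and of each edge of $\mathcal G'_r$ exactly $2^r$ times.

Both lists are padded with $+1$ to length $m_0N$. The list $a$ depends only on layers 0 and 1, and $b$ only on layers 1 and 2. The edges at any port have total multiplicity at most $d_1$. In particular, one layer-0 sign affects at most $m_0$ entries of $a$.

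*Lemma 2:* For $z\in\{\pm1\}^N$, give each point $v$ the sign $z_v$, and give each other port $u$ an arbitrary sign $f_u(z)$. Suppose that

$$\mathbb E\big[\langle b(z),b(\tilde z)\rangle-\langle a(z),a(\tilde z)\rangle\big]\le\delta N \tag{A3}$$

for every joint law of $(z,\tilde z)$ with uniform marginals. Then some alignment has defect less than $N/128$.

*Proof:* For $\rho\in[-1,1]^N$, let the pairs $(z_v,\tilde z_v)$ be independent, with uniform marginals and correlations $\rho_v$. Write

$$\mathrm{St}_\rho(f)=\mathbb E f(z)f(\tilde z)=\sum_S\hat f(S)^2\prod_{v\in S}\rho_v .$$

Put $f_v(z)=z_v$ for a point $v$. Then (A3) reads $MF_1(\rho)+F_2(\rho)\le\delta N$, where

$$\begin{aligned}F_1(\rho)&=2\sum_{u\in\text{layer }1}\mathrm{St}_\rho(f_u)+3\sum_{u\in\text{layer }2}\mathrm{St}_\rho(f_u)-5\sum_v\rho_v,\\ F_2(\rho)&=\sum_r2^r\Big[\sum_{uu'\in\mathcal G'_r}\mathrm{St}_\rho(f_uf_{u'})-\sum_{uu'\in\mathcal G_r}\mathrm{St}_\rho(f_uf_{u'})\Big].\end{aligned}$$

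By Fact 2, choose for each port $u$ an approximation $\pm z_{\pi(u)}$ of $f_u$, with $\pi(v)=v$ on the points. Put $\eta=4c_0\sum_u\eta_{f_u}$. Changing a sign function on a set of probability $s$ changes $\mathrm{St}_\rho$ by at most $4s$. Replacing every $f_u$ by its approximation thus changes $F_1$ by at most $3\eta$, and $F_2$ by at most $d_1\eta$.

Let $n_j(v)$ count the layer-$j$ ports with $\pi(u)=v$. Put $\Delta_v=2n_1(v)+3n_2(v)-5$ and $\Delta=\sum_v|\Delta_v|$. After the replacement, $F_1$ equals $\sum_v\Delta_v\rho_v$.

Call $v$ *good* if $\Delta_v=0$, that is, if $n_1(v)=n_2(v)=1$. At most $\Delta$ points are bad. Since each layer has $N$ ports, at most $\Delta$ ports of each layer are mapped to bad points. The edges at these ports have total multiplicity at most $3d_1\Delta$. The ends of every other edge are mapped to distinct good points $v,v'$, and its term $\mathrm{St}_\rho$ becomes $\rho_v\rho_{v'}$. Put

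$$\Xi=\delta N+d_1\eta+3d_1\Delta .$$

We now make three choices of $\rho$.

First, let $\rho_v=-1/2$ for all $v$. The Fourier formula gives $\mathrm{St}_\rho(f)\ge-\frac12+\frac38\eta_f$, so $F_1\ge\eta/(6c_0)$. By balance, we may subtract $1/4$ from every term $\mathrm{St}_\rho$ in $F_2$. This shows that $F_2\ge-d_1\eta-3d_1\Delta$. Hence

$$M\eta\le6c_0\Xi. \tag{A4}$$

Second, let $\rho_v=\mathrm{sgn}\,\Delta_v$, which is zero at good points. Then $F_1\ge\Delta-3\eta$, and $F_2$ has the same lower bound as before. Hence

$$M\Delta\le\Xi+3M\eta\le19c_0\Xi. \tag{A5}$$

By (A1), (A4) and (A5), $d_1\eta+3d_1\Delta\le\Xi/2$. Therefore $\Xi\le2\delta N$ and $\Delta\le\delta N$.

Turn $\pi$ into an alignment by changing it only on ports mapped to bad points. For distinct good points, put

$$c_{vv'}=\sum_r2^r\big(\mathbf 1\{vv'\in\mathcal G'_r\}-\mathbf 1\{vv'\in\mathcal G_r\}\big).$$

This integer vanishes only if every term does. For any $\rho$ supported on the good points, the estimates above give

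$$\sum_{\{v,v'\}}c_{vv'}\rho_v\rho_{v'}\le\Xi+3M\eta\le38c_0\delta N. \tag{A6}$$

Third, take a maximal matching among the pairs with $c_{vv'}\ne0$. On each matched pair, let $\rho_v$ be an independent fair sign and let $\rho_{v'}=\rho_v\,\mathrm{sgn}\,c_{vv'}$. Let $\rho$ vanish elsewhere. Averaging (A6) shows that the matching has at most $38c_0\delta N$ pairs.

By maximality, every edge of every $\mathcal G_r\triangle\mathcal G'_r$ meets a matched point or a bad point. There are at most $77c_0\delta N$ such points, and the ten graphs have degrees at most $d$. The defect is at most $770c_0d\delta N<N/128$. ∎

### D. The Channel

Balance is a system of linear equations in the multiplicities of the pieces. Its nonnegative real solutions, normalized to one port per layer, form a bounded rational polytope. If this polytope is empty, then $\mathcal M$ does not halt, by Lemma 1, and the reduction is finished.

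Otherwise, choose an integer $k\ge1/\varepsilon$ such that $k$ times each vertex is integral. Arbitrarily large $k$ are available. Call the resulting finitely many balanced families *types*. Each type has $k$ ports per layer, which we number. Fix an integer $Q\ge1/\varepsilon$, and put

$$m=m_0k,\qquad\Lambda=mQ,\qquad\text{so that}\quad 1\le\varepsilon k\quad\text{and}\quad k\le m\le\varepsilon\Lambda. \tag{A7}$$

Given signs $p^0,p^1,p^2\in\{\pm1\}^k$ for its three layers, a type $\tau$ has lists $a_\tau(p^0,p^1)$ and $b_\tau(p^1,p^2)$ in $\{\pm1\}^m$.

A *table* $K$ has $m$ rows. Row $i$ has two entries $K(i,+1),K(i,-1)\in\{0,1\}^Q$. For $s\in\{\pm1\}^m$, let $K[s]=(K(i,s_i))_{i\le m}$. The channel inputs are

$$X_1=(\tau,K,K'),\qquad X_2=(p^0,p'),\qquad X_3=(p^1,p^2,V).$$

Here $\tau$ is a type, $K$ and $K'$ are tables, $p^0,p',p^1,p^2\in\{\pm1\}^k$, and $V\in(\{0,1\}^Q)^m$. A channel use *succeeds* if $p'=p^1$ and $V=K'[b_\tau(p^1,p^2)]$. The outputs are

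$$Y_2=\big(p^0,\;K[a_\tau(p^0,p')]\big),\qquad Y_1=(X_3,S), \tag{A8}$$

where $S=(K(i,+1)\oplus K(i,-1))_{i\le m}$ on success, and $S=0$ otherwise.

The channel is deterministic, and $Y_2$ depends only on $(X_1,X_2)$. The pair $(Y_2^n,S^n)$ determines both output sequences, and $|\mathcal X_2|=2^{2k}$. By Fano's inequality, every pair in $\mathcal C$ satisfies

$$R_1+R_2\le2\Lambda+k,\qquad R_2\le2k. \tag{A9}$$

*Lemma 3:* If $\mathcal M$ halts, then $(2\Lambda,k)\in\mathcal C$.

*Proof:* The family of Lemma 1 is a nonnegative rational combination of types. Hence a union of several copies of it is a union of types $\tau_1,\dots,\tau_{n_0}$, and this union has an alignment of defect 0.

Use $L$ blocks, each with these $n_0$ types. In block $j$, sender 2 puts fresh message signs $z^{(j)}$ on the points, and destination 2 receives them. Set $z^{(j)}\equiv1$ for $j\le0$. Through the alignment, destination 2 gives layer 1 the signs $z^{(j-1)}$ and layer 2 the signs $z^{(j-2)}$. Sender 2 sets $p'=p^1$.

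We match the read positions one-to-one with later check positions that always carry the same sign.

- Of the $5M$ copies of a point, $2M$ go to its layer-1 port one block later, and $3M$ go to its layer-2 port two blocks later.
- The copies of an edge of $\mathcal G_r$ go to the copies of the same edge of $\mathcal G'_r$. The delay in blocks is the difference of the two layer numbers.
- The padding goes to the padding of the next block.

Sender 1 fills the tables $K$ with message bits in the first $L-2$ blocks, and with zeros afterward. It copies each row of $K$ to the matched row of $K'$. Destination 2 puts in each position of $V$ the entry that it received at the matched read position. Check positions whose match would precede block 1 are filled with zeros by both.

Every channel use succeeds. For each message row, destination 1 learns the sum of the two entries from $S$. Later, it learns one entry and its sign from $X_3$. It thus recovers the row. Letting $L\to\infty$ gives the stated rates. ∎

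### E. The Converse

*Lemma 4:* If $\mathcal M$ does not halt, every pair in $\mathcal C$ satisfies $R_1\le(2-\varepsilon)\Lambda$ or $R_2\le(1-\varepsilon)k$.

*Proof:* Suppose not. Then there are codes with vanishing error probabilities and

$$|\mathcal W_1|\ge2^{(2-\varepsilon)n\Lambda},\qquad|\mathcal W_2|\ge2^{(1-\varepsilon)N},\qquad N=nk.$$

A message pair determines all the signals, and we call them a *run*. A run is *correct* if both destinations decode correctly. Let $a,b\in\{\pm1\}^{nm}$ be the concatenated lists $a_\tau(p^0,p')$ and $b_\tau(p^1,p^2)$ of a run.

Call $w_1$ *exceptional* if one of the following holds.

1. It has a correct run in which $S=0$ at more than $6\varepsilon n$ times.
2. It has a correct run whose $x_3^n$ has more than $2^{4\varepsilon n\Lambda}$ preimages under the relay map $\mathcal Y_2^n\to\mathcal X_3^n$.
3. Neither 1 nor 2 holds, and it has two correct runs with $\mathrm{dist}(a,\tilde a)>\mathrm{dist}(b,\tilde b)+35\varepsilon nm$.

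We claim that each case covers at most $2^{(2-3\varepsilon)n\Lambda}$ messages. In a correct run, $y_1^n=(x_3^n,S^n)$ determines $w_1$, so it suffices to count these sequences. We use (A7) throughout.

In case 1, the count is at most $2^{n(\Lambda+2k)}\,2^n\,2^{(1-6\varepsilon)n\Lambda}$. In case 2, it is at most $2^{n(\Lambda+k)-4\varepsilon n\Lambda}\,2^{n\Lambda}$. Both are within the claimed bound.

In case 3, each of the two runs fails at most $6\varepsilon n$ times, and the runs share $x_1^n$. Let $\mathcal I$ be the set of positions at which $V^n$ and $\tilde V^n$ differ. At times when both runs succeed, equal check signs give equal entries. Hence $|\mathcal I|\le\mathrm{dist}(b,\tilde b)+12\varepsilon nm$.

Let $\mathcal J$ be the set of positions, at successful times of the first run, at which $a$ and $\tilde a$ differ. Then $|\mathcal J|\ge\mathrm{dist}(a,\tilde a)-6\varepsilon nm$, so $|\mathcal J|-|\mathcal I|\ge17\varepsilon nm$. At a position of $\mathcal J$, the two runs read the two entries of the same row. Their sum is the entry of $S^n$ in the first run.

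The first run's $y_1^n$ can therefore be recovered from the following data.

| Data | Number of bits |
|---|---|
| $x_3^n$ | $n(\Lambda+2k)$ |
| the sets $\mathcal I$ and $\mathcal J$ | $2nm$ |
| the signs in $\tilde x_3^n$, and $\tilde V^n$ on $\mathcal I$ | $2nk+Q\lvert\mathcal I\rvert$ |
| $y_2^n$ and $\tilde y_2^n$, among the preimages of $x_3^n$ and $\tilde x_3^n$ | $8\varepsilon n\Lambda$ |
| $S^n$ outside $\mathcal J$ | $n\Lambda-Q\lvert\mathcal J\rvert$ |

The total is at most $(2+14\varepsilon-17\varepsilon)n\Lambda$, which proves the claim.

The exceptional messages are thus a vanishing fraction of $\mathcal W_1$. For large $n$, we can fix a non-exceptional $w_1$ for which at least half of the runs are correct. These runs have distinct sequences $y_2^n$.

Let $z\in\{\pm1\}^N$ be the concatenation of the signs $p^0$ in a run. Given $w_1$ and $z$, the sequence $y_2^n$ is determined recursively by the times at which $p'\ne p^1$ and the values of $p'$ at those times. For a correct run, there are at most $2^n2^{6\varepsilon N}\le2^{7\varepsilon N}$ choices of these data. Hence the set $\mathcal Z$ of vectors $z$ occurring in correct runs has size at least $2^{(1-9\varepsilon)N}$ for large $n$.

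Let $\bar s$ be the mean of $\mathrm{dist}(z,\mathcal Z)$ for uniform $z$. The bounded differences inequality [24] gives

$$2^{-9\varepsilon N}\le\Pr\{\mathrm{dist}(z,\mathcal Z)=0\}\le e^{-2\bar s^2/N},$$

so $\bar s\le2\sqrt\varepsilon N$.

The $n$ types in $x_1^n(w_1)$ together form a balanced family with $N$ ports per layer. For each $z\in\{\pm1\}^N$, choose a nearest element of $\mathcal Z$ and a correct run for that element. Let $f_u(z)$ be the sign that destination 2 gives to port $u$ in this run.

In the notation of Lemma 2, $b(z)$ is the check list of the chosen run. The list $a(z)$ differs from its read list in at most $6\varepsilon nm+m_0\,\mathrm{dist}(z,\mathcal Z)$ positions. Since $w_1$ is not exceptional and $nm=m_0N$, every coupling with uniform marginals satisfies

$$\mathbb E\big[\mathrm{dist}(a(z),a(\tilde z))-\mathrm{dist}(b(z),b(\tilde z))\big]\le(47\varepsilon+4\sqrt\varepsilon)m_0N\le\delta N/2 .$$

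For sign vectors, the inner product is the length minus twice the distance, so this is (A3). Lemma 2 gives an alignment of defect less than $N/128$, contrary to Lemma 1. ∎

### F. Completion of the Proofs

For Theorem 3, take $Q=\lceil\mu/\varepsilon\rceil$. Put $\nu=1-1/\mu$ and $C^*=2\Lambda+\mu k$. Then

$$\varepsilon\Lambda\ge2\mu k,\qquad C^*\le5m_0\mu k/\varepsilon .$$

If $\mathcal M$ halts, Lemma 3 gives $C(\mu)\ge C^*$.

If $\mathcal M$ does not halt, combine Lemma 4 with (A9). When $R_1\le(2-\varepsilon)\Lambda$, the bound $R_2\le2k$ gives $R_1+\mu R_2\le C^*-\mu k$. When $R_2\le(1-\varepsilon)k$, the sum-rate bound gives $R_1+\mu R_2\le C^*-\varepsilon(\mu-1)k$. Therefore

$$C(\mu)\le C^*-\varepsilon\nu\mu k\le(1-c\nu)C^*. \tag{A10}$$

Suppose that an algorithm satisfied (II.2) with $\kappa=1+c\nu$ and some $G$. Choose $k$ so large that $c^2\nu^2C^*>G$. If $\mathcal M$ halts, the output satisfies

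$$\hat C\ge\frac{C^*-G}{1+c\nu}>(1-c\nu)C^*.$$

Otherwise, $\hat C\le(1-c\nu)C^*$ by (A10). The channel and $C^*$ are computable from $\mathcal M$, so this would decide the halting problem. This proves Theorem 3.

For Theorem 4, remove sender 2 from (A8). Let $p^0$ be uniform memoryless noise, and set $p'=p^1$. The result is a relay channel with source input $X_1$ and relay input $X_3$. If $\mathcal M$ halts, the code of Lemma 3 works unchanged, so the capacity is at least $2\Lambda$.

Conversely, a code of rate $R$ for this relay channel gives a code of rates $(R,k)$ for (A8). Sender 2 uses its message as the noise sequence. Since it knows both messages, it can compute the relay's input and set $p'=p^1$. By Lemma 4, the capacity is therefore at most $(2-\varepsilon)\Lambda\le(1-c)2\Lambda$ if $\mathcal M$ does not halt. The preceding argument, with $\nu=1$ and $C^*=2\Lambda$, proves Theorem 4. ∎

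## REFERENCES

[1] N. Devroye, P. Mitran, and V. Tarokh, "Achievable rates in cognitive radio channels," *IEEE Trans. Inf. Theory*, vol. 52, pp. 1813–1827, 2006.

[2] H.-Y. Chu, "On the achievable rate regions for a class of cognitive radio channels: interference channel with degraded message sets with unidirectional destination cooperation," in *Proc. IEEE ISIT*, pp. 445–449, 2010.

[3] H.-Y. Chu and H.-J. Su, "On the capacity region of the cognitive interference channel with unidirectional destination cooperation," in *Proc. IEEE ISIT*, pp. 2408–2412, 2011. arXiv:1102.3763.

[4] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, pp. 306–311, 1979.

[5] S. Gel'fand and M. Pinsker, "Capacity of a broadcast channel with one deterministic component," *Probl. Inf. Transm.*, vol. 16, no. 1, 1980.

[6] A. El Gamal and M. Aref, "The capacity of the semideterministic relay channel," *IEEE Trans. Inf. Theory*, vol. 28, p. 536, 1982.

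[7] Y. Liang and G. Kramer, "Rate regions for relay broadcast channels," *IEEE Trans. Inf. Theory*, vol. 53, pp. 3517–3535, 2007.

[8] S. Rini, D. Tuninetti, and N. Devroye, "The capacity of the semi-deterministic cognitive interference channel and its application to constant gap results for the Gaussian channel," arXiv:1009.3083.

[9] M. Kazemi and S. Hashemgeloogerdi, "On the cooperative communication over cognitive interference channel," arXiv:1401.7261.

[10] M. Kazemi, "The capacity of degraded cognitive interference channel with unidirectional destination cooperation," arXiv:1801.06956.

[11] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," arXiv:2205.11461.

[12] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[13] M. Xiao, "The uncomputability of quantum capacity," arXiv:2612.19998.

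[14] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[15] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, pp. 572–584, 1979.

[16] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\* = RE," arXiv:2001.04383.

[17] L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

[18] L. Bowen, M. Chapman, and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

[19] C. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, vol. 43, pp. 425–440, 1991.

[20] G. Kalai, "A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem," *Adv. Appl. Math.*, vol. 29, pp. 412–426, 2002.

[21] E. Friedgut, G. Kalai, and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, vol. 29, pp. 427–437, 2002.

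[22] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[23] B. Bollobás, "The isoperimetric number of random regular graphs," *European J. Combin.*, vol. 9, pp. 241–244, 1988.

[24] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge University Press, pp. 148–188, 1989.
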